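# A Sharp Uniform Error Bound for Stochastic Kriging with Common Random Numbers: Optimal Constants, Rates, and Experimental Designs

Claude

*Autonomous unpublished manuscript*

This work sharpens the uniform error bound of Chen, Zhang, Xie and Zhang for stochastic kriging (SK) and removes its assumption that the noise is independent across design points. Their analysis is governed by the largest noise variance of the averaged outputs, whose smallest value under a budget of $B$ runs is $\sum_i \mathsf V(\mathbf x_i)/B$. For every noise covariance induced by common random numbers, we show that the smallest value is $(1+o(1))\mathcal N^2/B$, where $\mathcal N$ is the largest trace of the square root of a weighted noise covariance matrix. The new constant is strictly smaller unless the noise is uncorrelated. It is attained by running each replication on a subset of the design points drawn from a mixture of determinantal point processes. The same construction brings the expected uniform error asymptotically within a factor $\sqrt2$ of the optimum. For Matérn-type responses and noise, we find the optimal order over all sequential designs, including logarithmic factors. It equals $B^{-1/2}$ when both are sufficiently smooth. Finite-sample coverage is retained when the noise covariance is estimated.

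CCS Concepts: • **Computing methodologies** → **Modeling and simulation**.

Additional Key Words and Phrases: Metamodeling, Simultaneous Confidence Bands, Budget Allocation, Determinantal Point Processes

## 1 Introduction

Stochastic kriging [2] models the mean response $f$ of a simulation as a Gaussian process (GP) and predicts it from replicated outputs. Decisions that involve the whole response surface call for an error bound that holds at all inputs at once. Chen, Zhang, Xie and Zhang [5] obtained one by adapting the covering argument of Lederer, Umlauft and Hirche [15]. They related its order to the largest noise variance $\mathsf V_{k,\max}$ of the averaged outputs at the $k$ design points. They minimized this variance by allocating replications in proportion to the noise variances.

Other uniform bounds improve different parts of this argument. Tuo and Wang [26] used chaining for noiseless kriging. Zheng [29] determined the worst-case order of the multiplier of the predictive standard deviation. Wang et al. [27] gave a finite-sample SK bound with estimated variances. Teutsch et al. [24] allowed non-Gaussian or correlated noise in a given dataset. None of these works treats the correlation of the noise as something the experimenter can arrange.

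In a simulation it can be arranged, through common random numbers (CRN). When every replication is run at every design point, CRN tends to harm SK prediction [2, 4]. Two neighboring fields use less rigid experiments. Multilevel Monte Carlo runs different numbers of replications on nested grids and obtains faster rates for parametric integration [12, 13] and metamodeling [22]. Its lower bounds concern worst cases over classes of integrands. Multilevel best linear unbiased estimation allows arbitrary subsets and optimizes the allocation numerically, with one variable per subset [6, 23]. GP models in which the seed is a design variable also appear in optimization [20].

In this work we extend the bound of [5] to correlated noise and then find the experiment that makes it smallest.

- For every noise covariance, we determine the optimal $\mathsf V_{k,\max}$ up to a factor $1+O(\sqrt{k\log k/B})$ (Theorem 1).
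- We determine the optimal expected uniform error up to an asymptotic factor $\sqrt2$. Under a density condition, this gives a necessary and sufficient condition for the rate $B^{-1/2}$ (Theorems 2 and 3).
- For Matérn-type covariances, we prove matching upper and lower rates (Theorem 4). The powers of $B$ are those familiar from multilevel methods. The new point is their optimality, with exact logarithms, for each individual covariance. When the noise has positive smoothness, no predictor based on independent runs attains them.

To our knowledge, the determinantal design and these optimality results are new. Their known ingredients are credited where they are used.

Section 2 sets up the model, and Section 3 proves the main bounds. Section 4 studies their order as the budget grows. Section 5 discusses experimental design and covariance estimation, and Section 6 concludes. Longer proofs for Section 4 are in Appendix A.

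## 2 Background

### 2.1 Stochastic Kriging with Common Random Numbers

Let $\mathcal X\subset\mathbb R^d$ be compact. A *run* at $\mathbf x$ with the $j$th random number stream returns

$$\mathcal Y_j(\mathbf x)=f(\mathbf x)+\varepsilon_j(\mathbf x).$$

Here $f$ is a centered GP with continuous paths and covariance $\Sigma_{\mathsf M}$. The fields $\varepsilon_j$ are i.i.d. centered GPs, independent of $f$, with covariance $\Gamma$ and variance $\mathsf V(\mathbf x)=\Gamma(\mathbf x,\mathbf x)$. Both covariances are strictly positive definite. We require $\Gamma$ to be measurable, but it need not be continuous or stationary.

A *plan* is a finite list of finite nonempty sets $T_j\subset\mathcal X$. Replication $j$ is run at the points of $T_j$, and the *cost* of the plan is $\sum_j|T_j|$. The experiments of [5] are the plans consisting of singletons.

A plan is *on* $\mathcal D=\{\mathbf x_1,\dots,\mathbf x_k\}$ if all $T_j\subseteq\mathcal D$. Write $\mathbf X$ for the design matrix and $\boldsymbol\Gamma=\Gamma(\mathbf X,\mathbf X)$. Let $\boldsymbol\Gamma_T^+$ be the $k\times k$ matrix with $\Gamma(T,T)^{-1}$ in the block indexed by $T$ and zeros elsewhere. If the sets $T_j$ cover $\mathcal D$, the likelihood depends on the data through the generalized least squares average $\bar{\mathcal Y}$, where

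$$\mathbf J=\sum_j\boldsymbol\Gamma_{T_j}^+,\qquad \Sigma_\varepsilon=\mathbf J^{-1},\qquad \bar{\mathcal Y}=\Sigma_\varepsilon\sum_j\boldsymbol\Gamma_{T_j}^+\mathcal Y_j(\mathbf X).$$

Only observed outputs enter $\bar{\mathcal Y}$, and its noise covariance is $\Sigma_\varepsilon$. The SK predictor is the conditional mean of $f$ and has the usual form

$$\mu(\mathbf x)=\Sigma_{\mathsf M}(\mathbf x,\mathbf X)^\top\big(\Sigma_{\mathsf M}(\mathbf X,\mathbf X)+\Sigma_\varepsilon\big)^{-1}\bar{\mathcal Y}.$$

The error $Z=f-\mu$ is a centered GP independent of the data, with variance $\sigma^2(\mathbf x)$. Put $\mathsf V_{k,\max}=\max_i(\Sigma_\varepsilon)_{ii}$, or $\infty$ if $\mathcal D$ is not covered. Every plan on $\mathcal D$ satisfies

$$\operatorname{Cov}Z(\mathbf X)=\big(\Sigma_{\mathsf M}(\mathbf X,\mathbf X)^{-1}+\mathbf J\big)^{-1},\qquad \operatorname{tr}(\boldsymbol\Gamma\mathbf J)=\sum_j|T_j|. \tag{1}$$

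In particular, $\operatorname{Cov}Z(\mathbf X)\preceq\Sigma_\varepsilon$ whenever $\mathcal D$ is covered.

### 2.2 Notation and Standard Facts

We write $\preceq$ for the positive semidefinite order, $\mathbf e_i$ for the coordinate vectors, and $\operatorname{dist}$ for distance in the supremum norm. The reproducing kernel Hilbert spaces of $\Sigma_{\mathsf M}$ and $\Gamma$ are $\mathcal H_{\mathsf M}$ and $\mathcal H_\Gamma$. Constants in $\lesssim$ and $\asymp$ never depend on the budget or the plan.

We use three facts about centered Gaussian elements [1, 16].

- *Anderson's inequality.* If $Z'$ is independent of $Z$ and $A$ is closed, convex and symmetric, then $\mathrm P(Z+Z'\in A)\le\mathrm P(Z\in A)$.
- *The Sudakov–Fernique inequality.* If $\operatorname{Var}(X_i-X_l)\le\operatorname{Var}(Y_i-Y_l)$ for all $i,l$, then $\mathrm E\max_iX_i\le\mathrm E\max_iY_i$.
- *Concentration.* For $\alpha\le1/2$, the $(1-\alpha)$-quantile of $\|Z\|_\infty$ lies between $c\,\mathrm E\|Z\|_\infty$ and $(1+\sqrt{\pi\log(1/\alpha)})\,\mathrm E\|Z\|_\infty$, where $c>0$ is universal.

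Suppose that at most $B$ runs are chosen sequentially. Conditioning on one run at a time shows that, given the history, $f-\mu$ has the law of $Z$ for the realized plan. By Anderson's inequality, no other predictor has a stochastically smaller uniform error. Our lower bounds over plans therefore apply to all sequential experiments and all predictors.

## 3 Uniform Error Bound for Stochastic Kriging

The idea is as follows. After whitening by $\boldsymbol\Gamma$, a replication at $T$ contributes an orthogonal projection of rank $|T|$ to the information matrix. The budget thus fixes the trace of that matrix. Among all matrices with a given trace, the best one is a certain matrix square root. Only special projections can be produced by runs, but we show that this square root is exactly a nonnegative combination of them.

The resulting constant is

$$\mathcal N_{\mathcal D}=\max_{\mathbf W}\ \operatorname{tr}\big[(\mathbf W^{1/2}\boldsymbol\Gamma\mathbf W^{1/2})^{1/2}\big],$$

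where $\mathbf W$ ranges over nonnegative diagonal matrices of trace one. We also put

$$\delta=\sqrt{\frac{10k\log(4k)}{B}},\qquad B_0=\operatorname{tr}\big(\boldsymbol\Gamma\,\Sigma_{\mathsf M}(\mathbf X,\mathbf X)^{-1}\big).$$

**Definition 1.** *The set $\mathcal D$ is $\Lambda$-norming for a linear space $\mathcal P$ of bounded functions if $\|p\|_\infty\le\Lambda\max_i|p(\mathbf x_i)|$ for all $p\in\mathcal P$.*

In that case the triangle inequality gives, for every bounded $g$,

$$\|g\|_\infty\le\Lambda\max_i|g(\mathbf x_i)|+(1+\Lambda)\operatorname{dist}(g,\mathcal P). \tag{2}$$

Every $\mathcal D$ is $1$-norming for the functions that are constant on its Voronoi cells. Section 4 uses piecewise polynomials.

**Theorem 1.** *Let $\alpha\in(0,1)$.*

*(a) Suppose that $\Sigma_{\mathsf M}$ is $L_\Sigma$-Lipschitz in each argument and that $f$ is $L_f$-Lipschitz with probability at least $1-\alpha_L$. Let $M(\tau,\mathcal X)$ be the $\tau$-covering number and $\beta(\tau)=2\log(M(\tau,\mathcal X)/\alpha)$. For every plan, with probability at least $1-\alpha-\alpha_L$,*

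$$|\mu(\mathbf x)-f(\mathbf x)|\le\sqrt{\beta(\tau)}\,\sigma(\mathbf x)+L_f\tau+\sqrt{2\beta(\tau)L_\Sigma\tau},\qquad\forall\mathbf x\in\mathcal X.$$

*(b) If $\delta<1$, there is a plan on $\mathcal D$ of cost at most $B$, constructed from $\boldsymbol\Gamma$ and $B$ alone, with*

$$\mathsf V_{k,\max}\le\frac{\mathcal N_{\mathcal D}^2}{(1-\delta)B}. \tag{3}$$

*If $\mathcal D$ is $\Lambda$-norming for $\mathcal P$ and $\mathrm P(\operatorname{dist}(f,\mathcal P)\le\gamma)\ge1-\alpha/2$, this plan satisfies*

$$\mathrm P\left(\|\mu-f\|_\infty\le\Lambda\,\mathcal N_{\mathcal D}\sqrt{\frac{2\log(2k/\alpha)}{(1-\delta)B}}+(1+\Lambda)\gamma\right)\ge1-\alpha. \tag{4}$$

*(c) Every plan on $\mathcal D$ of cost at most $B$ has*

$$\mathsf V_{k,\max}\ge\frac{\mathcal N_{\mathcal D}^2}{B},\qquad \max_i\sigma^2(\mathbf x_i)\ge\frac{\mathcal N_{\mathcal D}^2}{B+B_0}.$$

*(d) We have $\mathcal N_{\mathcal D}^2\le\sum_i\mathsf V(\mathbf x_i)$, with equality if and only if $\boldsymbol\Gamma$ is diagonal.*

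We prepare the proof in a form that also covers differences between design points. Let $\mathcal U$ be a finite set spanning $\mathbb R^k$. For a probability vector $w$ on $\mathcal U$, put

$$\mathbf S_w=\sum_{\mathbf u\in\mathcal U}w_{\mathbf u}\,\boldsymbol\Gamma^{1/2}\mathbf u\mathbf u^\top\boldsymbol\Gamma^{1/2},\qquad N(\mathcal U)=\max_w\operatorname{tr}\mathbf S_w^{1/2}.$$

The matrices $\boldsymbol\Gamma^{1/2}\mathbf W\boldsymbol\Gamma^{1/2}$ and $\mathbf W^{1/2}\boldsymbol\Gamma\mathbf W^{1/2}$ have the same eigenvalues, so $N(\{\mathbf e_1,\dots,\mathbf e_k\})=\mathcal N_{\mathcal D}$.

The first lemma solves the problem in which only the trace is constrained. Such problems arise for arbitrary noisy linear measurements [21], and this duality is known in differential privacy [17, 19].

**Lemma 1.** *(i) For every positive definite $\mathbf C$,*

$$N(\mathcal U)^2\le\operatorname{tr}(\boldsymbol\Gamma\mathbf C^{-1})\max_{\mathbf u\in\mathcal U}\mathbf u^\top\mathbf C\mathbf u.$$

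*(ii) At a maximizer $w$, the matrix $\mathbf S=\mathbf S_w$ is invertible, and $\mathbf u^\top\boldsymbol\Gamma^{1/2}\mathbf S^{-1/2}\boldsymbol\Gamma^{1/2}\mathbf u\le N(\mathcal U)$ for all $\mathbf u\in\mathcal U$.*

*Proof.* Let $\mathbf A=\boldsymbol\Gamma^{1/2}\mathbf C^{-1}\boldsymbol\Gamma^{1/2}$. The Cauchy–Schwarz inequality for $\mathbf A^{1/2}$ and $\mathbf A^{-1/2}\mathbf S^{1/2}$ gives

$$(\operatorname{tr}\mathbf S^{1/2})^2\le\operatorname{tr}(\mathbf A)\operatorname{tr}(\mathbf A^{-1}\mathbf S)=\operatorname{tr}(\boldsymbol\Gamma\mathbf C^{-1})\sum_{\mathbf u}w_{\mathbf u}\mathbf u^\top\mathbf C\mathbf u. \tag{5}$$

This proves (i).

Mixing $w$ with a fraction $t$ of the uniform distribution produces a matrix that dominates $(1-t)\mathbf S+tc\mathbf I$ for some $c>0$. If $\mathbf S$ were singular, the objective would be at least $\sqrt{1-t}\,N(\mathcal U)+\sqrt{tc}$, which exceeds $N(\mathcal U)$ for small $t$. Hence $\mathbf S$ is invertible. The derivative of the objective toward the point mass at $\mathbf u$ is

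$$\tfrac12\operatorname{tr}\big[\mathbf S^{-1/2}(\boldsymbol\Gamma^{1/2}\mathbf u\mathbf u^\top\boldsymbol\Gamma^{1/2}-\mathbf S)\big].$$

It is nonpositive at a maximizer, which proves (ii). □

Fix a maximizer and let $\mathbf a_{\mathbf u}=\sqrt{w_{\mathbf u}}\,\boldsymbol\Gamma^{1/2}\mathbf u$. For $U\subseteq\mathcal U$, let $\mathbf G_U$ be the Gram matrix of $\{\mathbf a_{\mathbf u}:\mathbf u\in U\}$, with $\det\mathbf G_\emptyset=1$. Let $\mathbf P_U$ be the orthogonal projection onto the span of these vectors. For $\lambda>0$, define

$$p_\lambda(U)=\frac{\lambda^{-|U|}\det\mathbf G_U}{\det(\mathbf I+\mathbf S/\lambda)},\qquad \rho(U)=\frac1\pi\int_0^\infty p_\lambda(U)\,\lambda^{-1/2}\,d\lambda\quad(U\ne\emptyset).$$

Each $p_\lambda$ is the law of a determinantal point process on $\mathcal U$.

**Lemma 2.** *The weights $\rho(U)$ are finite, and*

$$\sum_{U\ne\emptyset}\rho(U)\mathbf P_U=\mathbf S^{1/2},\qquad\sum_{U\ne\emptyset}\rho(U)|U|=N(\mathcal U).$$

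*Proof.* Expansion in principal minors gives $\det(\mathbf I+\mathbf S/\lambda)=\sum_U\lambda^{-|U|}\det\mathbf G_U$, so $p_\lambda$ is a probability distribution. For $U\neq\emptyset$ we have $p_\lambda(U)=O(1/\lambda)$ as $\lambda\to\infty$. Hence $\rho(U)$ is finite.

Append a vector $\mathbf v$ to the family $(\mathbf a_{\mathbf u})$. Adding it to $U$ multiplies the Gram determinant by $\mathbf v^\top(\mathbf I-\mathbf P_U)\mathbf v$. The same expansion therefore gives

$$\frac{\det(\mathbf I+(\mathbf S+\mathbf v\mathbf v^\top)/\lambda)}{\det(\mathbf I+\mathbf S/\lambda)}=1+\frac1\lambda\sum_Up_\lambda(U)\,\mathbf v^\top(\mathbf I-\mathbf P_U)\mathbf v.$$

The left side equals $1+\mathbf v^\top(\mathbf S+\lambda\mathbf I)^{-1}\mathbf v$. Since $\mathbf v$ is arbitrary,

$$\sum_Up_\lambda(U)\mathbf P_U=\mathbf S(\mathbf S+\lambda\mathbf I)^{-1}.$$

This identity is known from Mutný, Dereziński and Krause [18]. Integrate it using the classical formula $\int_0^\infty x(x+\lambda)^{-1}\lambda^{-1/2}d\lambda=\pi\sqrt x$. This gives the first claim. Only linearly independent families have positive weight, so taking traces gives the second. □

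It remains to turn the weights into whole numbers of replications.

**Proposition 1.** *Suppose that $\delta<1$ and that each vector of $\mathcal U$ has at most $q\in\{1,2\}$ nonzero entries. There is a plan covering $\mathcal D$, of cost at most $B$, such that*

$$\mathbf u^\top\Sigma_\varepsilon\mathbf u\le\frac{q\,N(\mathcal U)^2}{(1-\delta)B},\qquad\forall\mathbf u\in\mathcal U.$$

*Proof.* Write $N=N(\mathcal U)$ and set

$$\eta=\frac\delta3,\qquad t=\frac{(1-2\eta)B}{qN},\qquad n_0=\left\lceil\frac{\log(4k)}{2\eta}\right\rceil.$$

Let $T(U)\subseteq\mathcal D$ be the union of the supports of the vectors in $U$. Draw independent Poisson variables $n_U$ with means $t\rho(U)$. The plan has $n_U$ replications at each $T(U)$ and $n_0$ replications at all of $\mathcal D$.

*Information.* The matrix $\boldsymbol\Gamma^{1/2}\boldsymbol\Gamma_T^+\boldsymbol\Gamma^{1/2}$ is the orthogonal projection onto the span of $\{\boldsymbol\Gamma^{1/2}\mathbf e_i:\mathbf x_i\in T\}$. For $T=T(U)$ it dominates $\mathbf P_U$. Thus

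$$\boldsymbol\Gamma^{1/2}\mathbf J\boldsymbol\Gamma^{1/2}\succeq n_0\mathbf I+\sum_Un_U\mathbf P_U.$$

For a fixed symmetric $\mathbf H$ and a random symmetric $\mathbf Y$, we have $\mathrm E\operatorname{tr}e^{\mathbf H+\mathbf Y}\le\operatorname{tr}\exp(\mathbf H+\log\mathrm Ee^{\mathbf Y})$ [25, Corollary 3.3]. Since $\mathbf P_U$ is a projection,

$$\log\mathrm Ee^{-2\eta n_U\mathbf P_U}=-(1-e^{-2\eta})\,t\rho(U)\mathbf P_U.$$

Applying the inequality once for each $U$ and using Lemma 2 yields

$$\mathrm E\operatorname{tr}\exp\Big((1-e^{-2\eta})t\mathbf S^{1/2}-2\eta\sum_Un_U\mathbf P_U\Big)\le k.$$

By Markov's inequality, the matrix in the exponent is at most $\log(4k)\mathbf I$ with probability at least $3/4$. Since $1-e^{-2\eta}\ge2\eta(1-\eta)$, on this event

$$\boldsymbol\Gamma^{1/2}\mathbf J\boldsymbol\Gamma^{1/2}\succeq(1-\eta)t\,\mathbf S^{1/2}\succeq\frac{(1-\delta)B}{qN}\,\mathbf S^{1/2}. \tag{6}$$

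*Cost.* The variable $R=\sum_Un_U|U|$ has mean $tN$ and variance at most $ktN$. By Cantelli's inequality, with probability at least $1/2$,

$$R\le tN+\sqrt{ktN}\le(1+\eta)tN+\frac{k}{4\eta}.$$

Because $q\le2$ and $\eta<1/3$, the cost is then at most

$$qR+kn_0\le(1-\eta)B+\frac k\eta\Big(\frac56+\frac12\log(4k)\Big)\le(1-\eta)B+\frac{10k\log(4k)}{9\eta}=B.$$

Both events hold with probability at least $1/4$. Fix such an outcome, invert (6), and apply Lemma 1(ii). □

*Proof of Theorem 1.* (a) A standard normal variable exceeds $t$ in absolute value with probability at most $e^{-t^2/2}$. Hence $|Z|\le\sqrt{\beta(\tau)}\,\sigma$ on a minimal $\tau$-net with probability at least $1-\alpha$. Since $f=Z+\mu$ with independent summands, Anderson's inequality shows that $Z$ is $L_f$-Lipschitz with probability at least $1-\alpha_L$. Finally, as observed in [7],

$$|\sigma(\mathbf x)-\sigma(\mathbf x')|^2\le\operatorname{Var}(Z(\mathbf x)-Z(\mathbf x'))\le\operatorname{Var}(f(\mathbf x)-f(\mathbf x'))\le2L_\Sigma\|\mathbf x-\mathbf x'\|.$$

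Comparing each $\mathbf x$ with a nearest point of the net proves (a).

(b) Proposition 1 for the coordinate vectors gives (3). With probability at least $1-\alpha/2$, we have $\max_i|Z(\mathbf x_i)|\le\sqrt{2\log(2k/\alpha)\mathsf V_{k,\max}}$. The map $\operatorname{dist}(\cdot,\mathcal P)$ is a continuous seminorm, so Anderson's inequality gives $\mathrm P(\operatorname{dist}(Z,\mathcal P)\le\gamma)\ge1-\alpha/2$. Now apply (2) to $Z$.

(c) Apply Lemma 1(i) with $\mathbf C=\Sigma_\varepsilon$ and with $\mathbf C=\operatorname{Cov}Z(\mathbf X)$. By (1), the trace $\operatorname{tr}(\boldsymbol\Gamma\mathbf C^{-1})$ is at most $B$ and $B+B_0$, respectively.

(d) Take $\mathbf C=\mathbf I$ in (5). Equality holds exactly when $\mathbf S^{1/2}$ is a multiple of $\boldsymbol\Gamma$, that is, when $\mathbf W$ is a multiple of $\boldsymbol\Gamma$. Such a $\mathbf W$ exists if and only if $\boldsymbol\Gamma$ is diagonal. □

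Part (a) is a routine extension of [5, Theorem 1]. Its discretization term is smaller, as it contains neither the data nor a matrix inverse. Parts (b)–(d) are the main improvement: they replace the value $\sum_i\mathsf V(\mathbf x_i)/B$ from [5, Section 5.1] by the optimal one.

The plan can be drawn without listing subsets. The weights $w$ solve a concave program in $k$ variables, and the spectral algorithm of [14] samples from $p_\lambda$. Both (6) and the cost can be checked before any simulation is run, and at most four draws are needed on average.

The factor $\sqrt{\log k}$ in (4) comes from a union bound and can be wasteful. To remove it, let $\boldsymbol\xi$ be a standard normal vector and define

$$\mathcal G_{\mathcal D}=\inf_{\mathbf C\succ0}\ \sqrt{\operatorname{tr}(\boldsymbol\Gamma\mathbf C^{-1})}\ \mathrm E\|\mathbf C^{1/2}\boldsymbol\xi\|_\infty.$$

**Theorem 2.** *Every plan on $\mathcal D$ of cost at most $B$ has $\mathrm E\max_i|Z(\mathbf x_i)|\ge\mathcal G_{\mathcal D}/\sqrt{B+B_0}$. If $\delta<1$, some such plan has*

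$$\mathrm E\max_i|Z(\mathbf x_i)|\le\frac{\sqrt2\,\mathcal G_{\mathcal D}}{\sqrt{(1-\delta)B}}.$$

*If $\mathcal D$ is $\Lambda$-norming for $\mathcal P$, this plan satisfies*

$$\mathrm E\|\mu-f\|_\infty\le\frac{\sqrt2\,\Lambda\,\mathcal G_{\mathcal D}}{\sqrt{(1-\delta)B}}+(1+\Lambda)\,\mathrm E\operatorname{dist}(f,\mathcal P). \tag{7}$$

*Proof.* For the lower bound, take $\mathbf C=\operatorname{Cov}Z(\mathbf X)$ in the definition of $\mathcal G_{\mathcal D}$ and use (1).

For the upper bound, fix $\mathbf C\succ0$. Let $\mathcal U$ consist of the vectors $\mathbf v/\sqrt{\mathbf v^\top\mathbf C\mathbf v}$, where $\mathbf v$ is $\mathbf e_i$ or $\mathbf e_i\pm\mathbf e_l$ with $i<l$. Lemma 1(i) gives $N(\mathcal U)^2\le\operatorname{tr}(\boldsymbol\Gamma\mathbf C^{-1})$. Proposition 1 with $q=2$ then gives a plan such that, for all these $\mathbf v$,

$$\operatorname{Var}(\mathbf v^\top Z(\mathbf X))\le\frac{2\operatorname{tr}(\boldsymbol\Gamma\mathbf C^{-1})}{(1-\delta)B}\,\mathbf v^\top\mathbf C\mathbf v.$$

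These inequalities control every increment of the $2k$ variables $\pm Z(\mathbf x_i)$. The Sudakov–Fernique inequality yields

$$\mathrm E\max_i|Z(\mathbf x_i)|\le\sqrt{\frac{2\operatorname{tr}(\boldsymbol\Gamma\mathbf C^{-1})}{(1-\delta)B}}\ \mathrm E\|\mathbf C^{1/2}\boldsymbol\xi\|_\infty.$$

There are finitely many plans on $\mathcal D$ of cost at most $B$, so the best of them satisfies this bound for every $\mathbf C$. Inequality (7) follows from (2) and Anderson's inequality. □

## 4 Analysis of the Predictive Variance and the Uniform Error Bound over All Designs

Let $\mathcal X=[0,1]^d$, and allow runs anywhere in $\mathcal X$. Taking infima over all plans of cost at most $B$, define

$$\sigma^*(B)=\inf\|\sigma\|_\infty,\qquad\mathcal E(B)=\inf\mathrm E\|\mu-f\|_\infty.$$

By Section 2.2, for fixed $\alpha\le1/2$ the smallest half-width of a constant-width band with coverage $1-\alpha$ has the order of $\mathcal E(B)$.

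We assume that $\mathcal H_{\mathsf M}$ is contained in the Sobolev space $W_2^\nu(\mathcal X)$ for some $\nu>d/2$, and we write $r=\nu-d/2$. In the convention of [5], the Matérn kernel with parameter $\nu$ has $\mathcal H_{\mathsf M}=W_2^\nu(\mathcal X)$. The Gaussian kernel satisfies the inclusion for every $\nu$.

Partition $\mathcal X$ into $m^d$ equal cubes. Given $t>d/2$, let $\mathcal P_m$ be the space of piecewise polynomials of degree less than $\lceil t\rceil$, and let $\Pi_m$ be the $L_2$ projection onto it.

**Lemma 3.** *The following statements hold.*

*(i) For $g\in W_2^t(\mathcal X)$, we have $\|g-\Pi_mg\|_\infty\lesssim m^{-(t-d/2)}\|g\|_{W_2^t}$.*

*(ii) For $t=\nu$, we have $\mathrm E\operatorname{dist}(f,\mathcal P_m)\lesssim m^{-r}\sqrt{\log(2m)}$.*

*(iii) For each fixed $\Lambda>1$, there is a $\Lambda$-norming set $\mathcal D_m$ for $\mathcal P_m$ with $k\asymp m^d$ points.*

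This standard lemma is proved in Appendix A.1.

### 4.1 The Monte Carlo Rate

Let $\mathcal N=\sup_{\mathcal D}\mathcal N_{\mathcal D}$ and $\mathcal G=\sup_{\mathcal D}\mathcal G_{\mathcal D}$, with suprema over finite subsets of $\mathcal X$. These quantities depend only on $\Gamma$ and may be infinite.

**Theorem 3.** *Suppose that $r>d/2$. Then*

$$\limsup_{B\to\infty}\sqrt B\,\sigma^*(B)\le\mathcal N,\qquad\limsup_{B\to\infty}\sqrt B\,\mathcal E(B)\le\sqrt2\,\mathcal G.$$

*If, in addition, $\mathcal H_{\mathsf M}\cap\mathcal H_\Gamma$ is dense in $\mathcal H_\Gamma$, then*

$$\lim_{B\to\infty}\sqrt B\,\sigma^*(B)=\mathcal N,\qquad\liminf_{B\to\infty}\sqrt B\,\mathcal E(B)\ge\mathcal G.$$

*In that case a uniform error bound of order $B^{-1/2}$ exists if and only if $\mathcal G<\infty$.*

*Proof.* Fix $\Lambda>1$ and use $\mathcal D_m$ with $t=\nu$ and $m=\lceil B^a\rceil$, where $1/(2r)<a<1/d$. Then $\delta\to0$ and $m^{-r}\sqrt{\log m}=o(B^{-1/2})$. By (7) and Lemma 3, $\limsup\sqrt B\,\mathcal E(B)\le\sqrt2\Lambda\mathcal G$.

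For the variance, fix $\mathbf x$ and let $g=\mathrm E[f(\cdot)Z(\mathbf x)]/\sigma(\mathbf x)$. This function has norm at most one in $\mathcal H_{\mathsf M}$. Since $\mu$ is independent of $Z$, it satisfies $g(\mathbf x)=\sigma(\mathbf x)$ and $|g(\mathbf x_i)|\le\sigma(\mathbf x_i)$. Hence (2) and Lemma 3(i) give

$$\|\sigma\|_\infty\le\Lambda\sqrt{\mathsf V_{k,\max}}+O(m^{-r}).$$

Apply (3), and let $\Lambda\downarrow1$ in both estimates. The lower bounds are proved in Appendix A.2. □

The density condition holds when $\Sigma_{\mathsf M}$ is Matérn or Gaussian and $\Gamma$ is stationary with a spectral density. Indeed, the elements of $\mathcal H_\Gamma$ that extend to functions with bounded, compactly supported Fourier transforms are dense, and they belong to $\mathcal H_{\mathsf M}$. The condition is unchanged by an equivalent norm, so for these priors it also holds whenever $\mathcal H_\Gamma$ is a Sobolev space.

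### 4.2 Finite Smoothness Case

**Definition 2.** *The noise has smoothness $s>0$ if $\mathcal H_\Gamma=W_2^{s+d/2}(\mathcal X)$ with equivalent norms. It has smoothness $0$ if $\mathsf V$ is bounded and $\Gamma(\mathbf x,\mathbf x')-v_0\mathbf 1\{\mathbf x=\mathbf x'\}$ is positive semidefinite for some $v_0>0$.*

A Matérn correlation multiplied by $\sqrt{\mathsf V(\mathbf x)\mathsf V(\mathbf x')}$, with $\mathsf V$ smooth and positive, is of the first type. The exponential correlation has $s=1/2$. Independent noise with variances bounded above and away from zero has $s=0$.

**Theorem 4.** *Suppose that $\mathcal H_{\mathsf M}=W_2^\nu(\mathcal X)$, that the noise has smoothness $s\ge0$, and that $r>\min\{s,d/2\}$. As $B\to\infty$,*

$$\mathcal E(B)\asymp\begin{cases}B^{-r/(2r+d-2s)}(\log B)^{1/2},&s<d/2,\\ B^{-1/2}(\log B)^{3/2},&s=d/2,\\ B^{-1/2},&s>d/2.\end{cases}$$

The proof is in Appendix A.3.

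At the design size $k\asymp B^{d/(2\nu)}$ of [5, Section 5.1], Proposition 2 of that paper gives the order $B^{-r/(4r+2d)}(\log B)^{1/2}$. The case $s=0$ above doubles this exponent. It is the familiar nonparametric exponent (compare [28]), and we claim no novelty for it. It is also the limit for independent runs, which every $s>0$ surpasses by a power of $B$. For example, with $r=5/2$ and $d=4$, the exponent is $5/36$ in [5], at best $5/18$ with independent runs, and $1/2$ when $s\geq2$.

In the excluded range $r\le\min\{s,d/2\}$, the same construction with $k$ a small multiple of $B/\log B$ gives $B^{-r/d}$ up to logarithms. This is the order for noiseless runs.

## 5 Discussion and Extension

### 5.1 Implications for Experimental Design

Suppose that the noise has constant variance $\mathsf V$ and common correlation $\varrho\in[0,1)$. By symmetry and concavity, uniform weights are optimal, so

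$$\mathcal N_{\mathcal D}^2=\frac{\mathsf V}{k}\Big(\sqrt{1+(k-1)\varrho}+(k-1)\sqrt{1-\varrho}\Big)^2\sim(1-\varrho)\,k\mathsf V\qquad(k\to\infty).$$

Independent runs give $\mathsf V_{k,\max}=k\mathsf V/B$. Running every replication at every point gives the same value. Theorem 1 shows that the factor $1-\varrho$, usually associated with estimating differences, is also available for the responses themselves.

For $k=2$ the optimal plan is explicit. Apart from rounding, it makes $n$ separate runs at each point and $n\sqrt{1-\varrho^2}$ joint replications. It achieves $\mathsf V_{k,\max}=(1+\sqrt{1-\varrho^2})\mathsf V/B$. Thus the unfavorable findings in [2, 4] concern one way of sharing random numbers. The gain here comes from mixing small and large subsets.

### 5.2 Impact of Noise Covariance Estimation on the Uniform Error Bound

Suppose that $\boldsymbol\Gamma$ is unknown. Run $n$ pilot replications at all of $\mathcal D$, and let $\widehat{\boldsymbol\Gamma}$ be their sample covariance. For $\alpha_0\in(0,1)$, set

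$$\eta=\frac{\sqrt k+\sqrt{2\log(2/\alpha_0)}}{\sqrt{n-1}},\qquad\widetilde{\boldsymbol\Gamma}=\frac{\widehat{\boldsymbol\Gamma}}{(1-\eta)^2}.$$

Construct the plan, the predictor and the bound (4) from $\widetilde{\boldsymbol\Gamma}$, using new random number streams and the remaining budget $B-nk$.

**Theorem 5.** *Suppose that $\eta<1$ and $B-nk>10k\log(4k)$. With probability at least $1-\alpha-\alpha_0$, the resulting band covers $f$ on all of $\mathcal X$, and the estimated constant is at most $\frac{1+\eta}{1-\eta}\mathcal N_{\mathcal D}$.*

*Proof.* The matrix $(n-1)\widehat{\boldsymbol\Gamma}$ is Wishart with $n-1$ degrees of freedom. It is independent of $f$ and of the new streams. The singular values of an $(n-1)\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt{n-1}$ with probability at least $1-2e^{-t^2/2}$ [8, Theorem II.13]. Hence, with probability at least $1-\alpha_0$,

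$$\boldsymbol\Gamma\preceq\widetilde{\boldsymbol\Gamma}\preceq\Big(\frac{1+\eta}{1-\eta}\Big)^2\boldsymbol\Gamma.$$

The second inequality bounds the estimated constant.

Condition on a pilot sample for which both inequalities hold. Noise with covariance $\widetilde{\boldsymbol\Gamma}$ can be written as the actual noise plus an independent Gaussian vector. The predictor is linear, so its nominal error is its actual error plus an independent term. By Anderson's inequality and (4), the conditional coverage is at least $1-\alpha$. □

If $B/k^2\to\infty$, take $n=\lceil\sqrt B\rceil$. Then $\eta\to0$ and $nk=o(B)$, so estimating the entire covariance matrix does not change the leading constant in (4). This needs only slightly more than $k$ runs per design point on average.

For comparison, the finite smoothness case of [5, Theorem 3] is asymptotic and requires more than $k^{6\nu/d-1}\log k$ replications per point. Logarithmically many suffice when the noise is known to be independent [27].

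## 6 Conclusion

We extended the uniform error bound for SK to arbitrary correlation across design points and determined how small the bound can be made. The largest noise variance has an exact asymptotic optimum, attained by a determinantal plan. The expected uniform error is determined up to an asymptotic factor $\sqrt2$, and its exact order is given for Matérn-type covariances.

The results are theoretical and assume Gaussian noise, equal run costs and a known response covariance. We do not know whether the factor $\sqrt2$ can be reduced. The exact constants for $s\le d/2$ also remain open, as does the best procedure when $\boldsymbol\Gamma$ is unknown and $B\lesssim k^2$.

## A Proofs in Section 4

### A.1 Proof of Lemma 3

Fix $0<\theta<\min\{1,t-d/2\}$. On the unit cube, the Bramble–Hilbert lemma gives $\|g-\Pi_1g\|_{W_2^t}\lesssim|g|_{W_2^t}$, also for fractional $t$ [10]. Moreover, $W_2^t$ embeds in the space of $\theta$-Hölder functions. Rescaling shows that $R=g-\Pi_mg$ satisfies

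$$|R(\mathbf x)|\lesssim m^{-(t-d/2)}\|g\|_{W_2^t},\qquad|R(\mathbf x)-R(\mathbf x')|\lesssim m^{-(t-d/2)}(m\|\mathbf x-\mathbf x'\|)^\theta\|g\|_{W_2^t}$$

for $\mathbf x,\mathbf x'$ in the same cube. This proves (i).

The standard deviation of a continuous linear functional of $f$ is the norm of that functional on $\mathcal H_{\mathsf M}$. Hence $f-\Pi_mf$ has standard deviation $O(m^{-r})$. For $\epsilon\le1$, its index set can be covered by $O(m^d\epsilon^{-d/\theta})$ balls of radius $\epsilon m^{-r}$ in the canonical metric. Dudley's entropy bound [9] gives

$$\mathrm E\|f-\Pi_mf\|_\infty\lesssim m^{-r}\int_0^1\sqrt{\log(2m^d\epsilon^{-d/\theta})}\,d\epsilon\lesssim m^{-r}\sqrt{\log(2m)}.$$

This proves (ii).

Polynomials of fixed degree and supremum norm one on the unit cube are equicontinuous. A sufficiently fine finite set of interior points is therefore $\Lambda$-norming for them. Placing a scaled copy in each cube proves (iii). □

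### A.2 Lower Bounds in Theorem 3

For a plan and a function $g\in\mathcal H_{\mathsf M}$, define

$$I(g)=\sum_jg(T_j)^\top\Gamma(T_j,T_j)^{-1}g(T_j).$$

**Lemma 4.** *Let $F\subset\mathcal X$ be any finite set and $\mathbf C=\operatorname{Cov}Z(F)$. Then $\mathbf C$ is invertible, and for all $g\in\mathcal H_{\mathsf M}$,*

$$g(F)^\top\mathbf C^{-1}g(F)\le\|g\|_{\mathcal H_{\mathsf M}}^2+I(g).$$

*Proof.* Let $L$ be a linear combination of evaluations on $F$. Write $L\mu=\sum_jL_j\mathcal Y_j$, where $L_j$ is supported on $T_j$, and put $L_0=L-\sum_jL_j$. By independence,

$$\operatorname{Var}(LZ)=\operatorname{Var}(L_0f)+\sum_j\operatorname{Var}(L_j\varepsilon_j).$$

Applying the Cauchy–Schwarz inequality to $Lg=L_0g+\sum_jL_jg$ gives

$$(Lg)^2\le\operatorname{Var}(LZ)\big(\|g\|^2_{\mathcal H_{\mathsf M}}+I(g)\big).$$

Since $\Sigma_{\mathsf M}$ is strictly positive definite, $g(F)$ can be any vector. Thus $\mathbf C$ is invertible. Now take $L$ with coefficient vector $\mathbf C^{-1}g(F)$. □

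Fix a finite set $\mathcal D$ and $\epsilon>0$. Let $E_0:\mathbb R^k\to\mathcal H_\Gamma$ be minimum-norm interpolation on $\mathcal D$, so that $\|E_0\mathbf y\|_{\mathcal H_\Gamma}^2=\mathbf y^\top\boldsymbol\Gamma^{-1}\mathbf y$.

By density, $E_0$ can be approximated in operator norm by a map $E_1$ into $\mathcal H_{\mathsf M}\cap\mathcal H_\Gamma$. The map $\mathbf y\mapsto(E_1\mathbf y)(\mathbf X)$ is then close to the identity. Composing $E_1$ with its inverse gives a linear map $E$ into $\mathcal H_{\mathsf M}\cap\mathcal H_\Gamma$ such that

$$(E\mathbf y)(\mathbf X)=\mathbf y,\qquad\|E\mathbf y\|^2_{\mathcal H_\Gamma}\le(1+\epsilon)\,\mathbf y^\top\boldsymbol\Gamma^{-1}\mathbf y.$$

Put $g_l=E\boldsymbol\Gamma^{1/2}\mathbf e_l$ and $B_1=\sum_{l=1}^k\|g_l\|^2_{\mathcal H_{\mathsf M}}$. Neither depends on the budget or the plan.

Consider any plan of cost at most $B$. The $j$th term of $I(g_l)$ is the squared norm of the projection of $g_l$, in $\mathcal H_\Gamma$, onto the span of $\{\Gamma(\cdot,\mathbf x):\mathbf x\in T_j\}$. This projection has rank $|T_j|$, and $E\boldsymbol\Gamma^{1/2}$ has squared operator norm at most $1+\epsilon$. Therefore $\sum_lI(g_l)\le(1+\epsilon)B$. Lemma 4 with $F=\mathcal D$ gives

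$$\operatorname{tr}(\boldsymbol\Gamma\mathbf C^{-1})=\sum_lg_l(\mathbf X)^\top\mathbf C^{-1}g_l(\mathbf X)\le B_1+(1+\epsilon)B.$$

By Lemma 1(i) and the definition of $\mathcal G_{\mathcal D}$,

$$\sigma^*(B)\ge\frac{\mathcal N_{\mathcal D}}{\sqrt{B_1+(1+\epsilon)B}},\qquad\mathcal E(B)\ge\frac{\mathcal G_{\mathcal D}}{\sqrt{B_1+(1+\epsilon)B}}.$$

Let $B\to\infty$, then let $\epsilon\downarrow0$, and finally take the supremum over $\mathcal D$. □

### A.3 Proof of Theorem 4

*Upper bounds for $s\le d/2$.* We first show that, uniformly over sets $\mathcal D$ of $k$ points,

$$\mathcal N_{\mathcal D}\lesssim\sum_{l=1}^kl^{-1/2-s/d}. \tag{8}$$

For $s=0$ this follows from Theorem 1(d). Let $s>0$ and fix weights $w$. The decreasing eigenvalues $\lambda_l$ of $\mathbf W^{1/2}\boldsymbol\Gamma\mathbf W^{1/2}$ are the squared singular values of the restriction map $\mathcal H_\Gamma\to L_2(w)$.

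Approximate this map by $g\mapsto(\Pi_mg)(\mathbf X)$, with $t=s+d/2$. The approximation has rank $O(m^d)$. By Lemma 3(i), its squared Hilbert–Schmidt error is

$$\sum_iw_i\sup_{\|g\|_{\mathcal H_\Gamma}\le1}|(g-\Pi_mg)(\mathbf x_i)|^2\lesssim m^{-2s}.$$

Also, $\sum_l\lambda_l\le\|\mathsf V\|_\infty$. It follows that $\sum_{l>n}\lambda_l\lesssim(1+n)^{-2s/d}$, so $\lambda_l\lesssim l^{-1-2s/d}$. This proves (8).

Now use the plan of Theorem 1(b) on $\mathcal D_m$, with $t=\nu$ and $\Lambda=2$. We have $\mathrm E\max_i|Z(\mathbf x_i)|\le\sqrt{2\log(2k)\mathsf V_{k,\max}}$. Whenever $\delta\le1/2$, inequality (2), Anderson's inequality and Lemma 3(ii) give

$$\mathcal E(B)\lesssim\sqrt{\log(2m)}\,\big(\mathcal N_{\mathcal D_m}B^{-1/2}+m^{-r}\big).$$

Take $m=\lceil B^{1/(2r+d-2s)}\rceil$. Since $r>s$, we have $\delta\to0$. By (8), $\mathcal N_{\mathcal D_m}\lesssim m^{d/2-s}$ for $s<d/2$, and $\mathcal N_{\mathcal D_m}\lesssim\log B$ for $s=d/2$. Both upper bounds follow.

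*Upper bound for $s>d/2$.* Choose $t\in(d/2,s)$, and let $K_t$ be a Matérn kernel with Hilbert space $\mathcal H_t=W_2^t(\mathcal X)$. The embedding $\mathcal H_\Gamma\to\mathcal H_t$ has singular values of order $l^{-(s+d/2-t)/d}$ [11], so it is Hilbert–Schmidt. For an orthonormal basis $(g_l)$ of $\mathcal H_\Gamma$ and $\mathbf C=K_t(\mathbf X,\mathbf X)$,

$$\operatorname{tr}(\boldsymbol\Gamma\mathbf C^{-1})=\sum_lg_l(\mathbf X)^\top\mathbf C^{-1}g_l(\mathbf X)\le\sum_l\|g_l\|^2_{\mathcal H_t}<\infty.$$

The last sum does not depend on $\mathcal D$. The GP with covariance $K_t$ has a finite expected supremum, so $\mathcal G<\infty$. Theorem 3 applies.

*Lower bounds.* Fix a plan of cost at most $B$. Let $g$ be a smooth function supported in the open ball of radius $h\le1$ about the origin, and put $g_{\mathbf z}=g(\cdot-\mathbf z)$. For $s>0$, suppose that its Fourier transform satisfies

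$$|\widehat g(\boldsymbol\omega)|^2\le A\,(1+\|\boldsymbol\omega\|^2)^{-s-d/2}.$$

The kernel $G(\mathbf x,\mathbf x')=\int_{\mathbb R^d}g_{\mathbf z}(\mathbf x)g_{\mathbf z}(\mathbf x')\,d\mathbf z$ has spectral density proportional to $|\widehat g|^2$. It is therefore dominated by a constant times $A$ times a Matérn kernel with Hilbert space $W_2^{s+d/2}$. Inclusion of reproducing kernel Hilbert spaces implies domination of their kernels up to a constant [3]. Hence $G\preceq cA\,\Gamma$ on $\mathcal X$, and

$$\int_{\mathcal X}I(g_{\mathbf z})\,d\mathbf z\le\sum_j\operatorname{tr}\big(\Gamma(T_j,T_j)^{-1}G(T_j,T_j)\big)\lesssim AB. \tag{9}$$

For $s=0$, inequality (9) holds with $A=\|g\|_{L_2}^2$, because $\Gamma(T,T)\succeq v_0\mathbf I$.

By Markov's inequality, $I(g_{\mathbf z})\lesssim AB$ on a subset of $\mathcal X$ of volume at least $1/2$. A maximal $h$-separated subset $F=\{\mathbf z_1,\dots,\mathbf z_M\}$ of it has $M\gtrsim h^{-d}$ points. Since $g_{\mathbf z_i}(F)=g(\mathbf 0)\mathbf e_i$, Lemma 4 bounds $(\mathbf C^{-1})_{ii}$.

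The reciprocal of this entry is the conditional variance of $Z(\mathbf z_i)$ given its values at all other points of $F$. Consequently, the conditional standard deviation of $Z(\mathbf z_i)$ given its predecessors is at least a number

$$a\asymp\frac{|g(\mathbf 0)|}{\big(\|g\|^2_{W_2^\nu(\mathbb R^d)}+AB\big)^{1/2}}.$$

Successive conditioning and Anderson's inequality give $\mathrm P(\|Z\|_\infty\le au)\le\mathrm P(|\xi|\le u)^M$ for a standard normal $\xi$. With $u=\sqrt{\log M}$, the right side tends to zero as $M\to\infty$. Thus $\mathcal E(B)\gtrsim a$ always, and

$$\mathcal E(B)\gtrsim a\sqrt{\log(1/h)}\qquad\text{for all sufficiently small }h. \tag{10}$$

Fix a smooth function $\phi$ supported in the open unit ball, with $\phi(\mathbf 0)=1$.

- For $s<d/2$, take $g=\phi(\cdot/h)$. Then we may take $A\asymp h^{d-2s}$, and $\|g\|^2_{W_2^\nu}\lesssim h^{-2r}$. The choice $h=B^{-1/(2r+d-2s)}$ gives $a\gtrsim h^r$. Now apply (10).

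- For $s>d/2$, take $g=\phi$ and $h=1$. Then $A\asymp1$ and $a\gtrsim B^{-1/2}$.

- For $s=d/2$, let $L=\lfloor(\log_2B)/(4r)\rfloor$ and take $g=\sum_{l=L}^{2L-1}\phi(2^l\,\cdot)$ and $h=2^{-L}$. Then $g(\mathbf 0)=L$ and $\|g\|^2_{W_2^\nu}\lesssim2^{4Lr}\le B$. Splitting the following sum at $2^l=\|\boldsymbol\omega\|$ gives
$$|\widehat g(\boldsymbol\omega)|\lesssim\sum_{l\ge0}2^{-ld}\big(1+2^{-l}\|\boldsymbol\omega\|\big)^{-d-1}\lesssim(1+\|\boldsymbol\omega\|)^{-d}.$$
Hence we may take $A\asymp1$, and $a\gtrsim LB^{-1/2}$. Inequality (10) yields $\mathcal E(B)\gtrsim B^{-1/2}(\log B)^{3/2}$.

These are the three lower bounds. □
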